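# Gated Random Fourier Features: Kernel Derivatives on the Whole Space at Near-Optimal Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform guarantees for random Fourier features (RFF) deteriorate with the diameter of the domain, and no finite-dimensional feature map approximates a decaying kernel on all of $\mathbb{R}^d$. The cost of applying a feature map, however, is governed by the number of its non-zero coordinates. We determine how many of these are needed. For shift-invariant kernels with exponential Orlicz spectral marginals and polynomial decay, we re-index and re-weight ordinary RFFs so that $\mathcal{O}(d\varepsilon^{-2}\log(1/\varepsilon))$ non-zero features per point approximate the kernel and its derivatives up to any fixed order within $\varepsilon$, uniformly on the whole space. Conversely, suppose that the spectrum has Orlicz marginals, is non-degenerate, and is invariant under coordinate permutations and sign changes, and that $\varepsilon$ is small but at least inverse polynomial in $d$. Then every feature map, of any dimension and regularity, needs $d\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ non-zero coordinates, already for kernel values on the unit ball. Both results cover the Gaussian kernel, the inverse multiquadrics, and tensor powers of polynomially decaying Orlicz kernels, with constants independent of $d$.

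**Keywords:** random Fourier features, kernel derivative, sparse feature maps, exponential Orlicz spectrum, lower bounds, almost isometric maps

## 1. Introduction

Many kernel methods involve derivatives of the unknown function. Examples are Hermite learning (Zhou, 2008), nonlinear variable selection (Rosasco et al., 2013) and the fitting of infinite-dimensional exponential families (Sriperumbudur et al., 2017). With $N$ data points they lead to matrices with entries $\partial^{\mathbf{p},\mathbf{q}}k(\mathbf{x}_i,\mathbf{x}_j)$, which are expensive to store and to apply. Random Fourier features (Rahimi and Recht, 2007) replace $k(\mathbf{x},\mathbf{y})$ by $\langle\phi(\mathbf{x}),\phi(\mathbf{y})\rangle$, where $\phi$ is built from $M$ samples of the spectral measure. Chamakh et al. (2020) proved that if the spectrum has a finite $\alpha$-exponential Orlicz norm, then in fixed dimension every derivative is approximated on a set of diameter $|S|$ at the rate

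$$\sqrt{\frac{\log|S|\vee\log M}{M}}. \tag{1}$$

Two questions remain. Must one pay for the diameter? And can another construction do better at the same cost?

We measure cost by the number $s$ of *active features*, the non-zero coordinates of $\phi(\mathbf{x})$. Whatever the ambient dimension is, $N$ points touch at most $sN$ coordinates, and a product with the approximate Gram matrix takes $\mathcal{O}(sN)$ operations. For RFFs $s=2M$. Earlier work bearing on the two questions is as follows.

- **Uniform RFF guarantees**: The bounds of Rahimi and Recht (2007) and Sutherland and Schneider (2015) were sharpened to (1) by Sriperumbudur and Szabó (2015). Szabó and Sriperumbudur (2019) and Chamakh et al. (2020) extended this rate to derivatives under unbounded spectra. For decaying kernels, RFFs are inconsistent once $|S|$ is exponential in $M$ (Csörgő and Totik, 1983).

- **Lower bounds on the dimension**: The rank inequality of Alon (2009) gives a bound of order $d\log|S|/(\varepsilon^2\log(1/\varepsilon))$ for the Gaussian kernel distance on large balls (Chen and Phillips, 2017). Mahabadi et al. (2026) use it for pointwise randomized guarantees. These arguments find a near-identity matrix inside the kernel. The identity has a feature map with one active coordinate, so they say nothing about $s$. Larsen and Nelson (2017) give optimal dimension bounds for worst-case finite point sets.

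- **Sparse feature maps**: Random binning (Rahimi and Recht, 2007) and its smooth variants (Kapralov et al., 2020) apply to special kernels, with guarantees that depend on the diameter or on the data set. The fast Gauss transform (Greengard and Strain, 1991) and grid interpolation (Wilson and Nickisch, 2015) use a number of terms per point that is exponential in $d$. Wagner et al. (2023) treat several such schemes in one framework.

We answer both questions up to powers of $\log(1/\varepsilon)$; see Table 1. For Orlicz kernels with polynomial decay, the diameter can be deleted from (1) without adding any active feature (Theorem 2). For Orlicz kernels with a symmetric, non-degenerate spectrum in high dimension, no feature map is substantially sparser, even on the unit ball (Theorem 3).

| Feature map | Domain | Derivatives | Bound |
|---|---|---|---|
| RFF (Chamakh et al., 2020) | diameter $\lvert S\rvert$, fixed $d$ | any order | $s\lesssim\varepsilon^{-2}\log(\lvert S\rvert/\varepsilon)$ |
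| any, Gaussian kernel (Chen and Phillips, 2017) | large ball | none | dimension $\gtrsim d\varepsilon^{-2}\log\lvert S\rvert/\log(1/\varepsilon)$ |
| gated RFF (Theorem 2) | $\mathbb{R}^d$ | any order | $s\lesssim d\varepsilon^{-2}\log(1/\varepsilon)$ |
| any (Theorem 3) | unit ball | none needed | $s\gtrsim d\varepsilon^{-2}/\log^C(1/\varepsilon)$ |

Table 1: Cost of uniform accuracy $\varepsilon$. The third line uses Assumptions 1 and 2 of Section 3. The fourth uses Assumptions 1 and 3 and $d^{-A}\le\varepsilon\le\varepsilon_0$.

The upper bound localizes RFFs with a smooth gate, in the spirit of covariance tapering (Furrer et al., 2006). The difficulty is to do this at no cost. An open cover of $\mathbb{R}^d$ by uniformly bounded sets has multiplicity at least $d+1$, so a common window would multiply $s$ by $d$. A separate window for each frequency lets the location of the points control $M$ weights, which is too many for a union bound. We use $\mathcal{O}(d)$ groups of frequencies, each with one active cell. The gate combines three known devices: staggered grids (Chan, 1998), random sign matrices (Kashin, 1977) and dispersers (Sipser, 1988).

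For the lower bound, the Orlicz condition lets us differentiate an arbitrary feature map numerically. This gives a feature map for a tensor product of linear kernels. Hypercontractivity, used as in hashing lower bounds (Motwani et al., 2007), shows that part of its energy lies on a small fixed set of coordinates. Finally we show that the map is close enough to linear for this to be impossible. The last step borrows the dyadic argument for quasi-linear maps (Enflo et al., 1975; Kalton and Peck, 1979; Kalton, 2003) and Gaussian averaging (Kwapień, 1972). These tools alone give errors of order $\sqrt\varepsilon$. The main point is to recover order $\varepsilon$ for inner products, which is done in Section 4(v)-(vi).

Section 2 sets up the problem, and Section 3 states the results. Section 4 lists the properties of almost isometric maps behind the lower bound. Section 5 contains the proofs.

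## 2. Problem Formulation

**Notations**: We write $[N]=\{1,\ldots,N\}$. For a multi-index $\boldsymbol{\nu}\in\mathbb{N}^d$, let $|\boldsymbol{\nu}|=\sum_i\nu_i$ and $\boldsymbol{\omega}^{\boldsymbol{\nu}}=\prod_i\omega_i^{\nu_i}$. The operator $\partial^{\mathbf{p},\mathbf{q}}$ applies $\partial^{\mathbf{p}}$ to the first argument and $\partial^{\mathbf{q}}$ to the second. The real space $\ell_2$ may have an arbitrary index set. For operators from $\mathbb{R}^n$ to $\mathbb{R}^n$ or $\ell_2$, $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. A contraction is a matrix of operator norm at most one.

Let $k(\mathbf{x},\mathbf{y})=\kappa(\mathbf{x}-\mathbf{y})$ with

$$\kappa(\mathbf{z})=\int_{\mathbb{R}^d}e^{i\boldsymbol{\omega}^\top\mathbf{z}}\,\mathrm{d}\Lambda(\boldsymbol{\omega}),$$

where $\Lambda$ is a probability measure invariant under $\boldsymbol{\omega}\mapsto-\boldsymbol{\omega}$. A *feature map* is any function $\phi:\mathbb{R}^d\to\ell_2$. Its kernel is $k_\phi(\mathbf{x},\mathbf{y})=\langle\phi(\mathbf{x}),\phi(\mathbf{y})\rangle$, and its error of order $r\in\mathbb{N}$ on $S\subseteq\mathbb{R}^d$ is

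$$\mathrm{err}_r(\phi,S)=\max_{|\mathbf{p}|+|\mathbf{q}|\le r}\ \sup_{\mathbf{x},\mathbf{y}\in S}\left|\partial^{\mathbf{p},\mathbf{q}}k_\phi(\mathbf{x},\mathbf{y})-\partial^{\mathbf{p},\mathbf{q}}k(\mathbf{x},\mathbf{y})\right|.$$

The error is infinite if these derivatives do not exist. For $r=0$ no regularity is required. We study

$$s_r(\varepsilon,S)=\inf\left\{\sup_{\mathbf{x}\in S}\#\,\mathrm{supp}\,\phi(\mathbf{x})\ :\ \mathrm{err}_r(\phi,S)\le\varepsilon\right\}.$$

## 3. Main Results

Let $\boldsymbol{\omega}\sim\Lambda$, $K\ge1$ and $\alpha,\beta\in(0,1]$. We use the following assumptions.

1. **Orlicz marginals**: $\left(\mathbb{E}|\mathbf{u}^\top\boldsymbol{\omega}|^p\right)^{1/p}\le Kp^{1/\alpha}$ for all unit vectors $\mathbf{u}$ and all $p\ge1$.
2. **Decay** (upper bound only): $|\kappa(\mathbf{z})|\le K\|\mathbf{z}\|_2^{-\beta}$ for all $\mathbf{z}\ne\mathbf{0}$.
3. **Symmetry and non-degeneracy** (lower bound only): $\Lambda$ is invariant under permutations and sign changes of the coordinates, and $\mathbb{E}[\omega_1^2\cdots\omega_h^2]\ge K^{-2h}$ for all $h\in[d]$.

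Assumption 1 is the moment form of a bounded $\alpha$-exponential Orlicz norm. Imposing it on the marginals allows $K$ to be independent of $d$; see Remark 5(i).

The gate rests on a design that does not depend on the kernel.

**Lemma 1 (Design)** *There is an absolute constant $C_0\in\mathbb{N}$ with the following property. For $d,m\ge1$ put $D=C_0d$, $J=2D$ and $t=10m$. There exist $\mathbf{v}_1,\ldots,\mathbf{v}_D\in\{\pm1\}^d$ and two-to-one maps $\pi_1,\ldots,\pi_t:[J]\to[D]$ such that for every $\mathbf{z}\in\mathbb{R}^d$:*

*(a) $\sum_{i\in[D]}|\mathbf{v}_i^\top\mathbf{z}|\le2D\|\mathbf{z}\|_2$;*

*(b) at most $J/m$ indices $j\in[J]$ satisfy $|\mathbf{v}_{\pi_l(j)}^\top\mathbf{z}|<\|\mathbf{z}\|_2/2$ for all $l\in[t]$.*

*Independent uniform choices succeed with probability at least $1/2$.*

Fix such a design and a scale $L\ge m$. For each $i\in[D]$ there are $2t$ pairs $(j,l)$ with $\pi_l(j)=i$. Give them the distinct offsets $o_{j,l}\in\{0,\ldots,2t-1\}$, in any order. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac18]$ and $1$ on $[\frac14,\infty)$. Define

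$$\zeta_{j,l}(\mathbf{x})=\frac{\mathbf{v}_{\pi_l(j)}^\top\mathbf{x}}{L}-o_{j,l},\qquad b_j(\mathbf{x})=\prod_{l\in[t]}\chi\big(\mathrm{dist}(\zeta_{j,l}(\mathbf{x}),2t\mathbb{Z})\big),\qquad\mathbf{c}_j(\mathbf{x})=\left(\left\lfloor\frac{\zeta_{j,l}(\mathbf{x})}{2t}\right\rfloor\right)_{l\in[t]}.$$

Thus $\mathbf{c}_j(\mathbf{x})$ is the cell of $\mathbf{x}$ in the $j$-th partition, and $b_j$ vanishes near the cell walls. We will see that $\mathbf{b}=(b_j)_{j\in[J]}$ never vanishes. Draw $M=Jm$ independent frequencies $\boldsymbol{\omega}_{j,i}\sim\Lambda$, and form the ordinary RFF map of each group,

$$\lambda_j(\mathbf{x})=m^{-1/2}\left(\cos(\boldsymbol{\omega}_{j,i}^\top\mathbf{x}),\ \sin(\boldsymbol{\omega}_{j,i}^\top\mathbf{x})\right)_{i\in[m]}.$$

The *gated RFF map* is

$$\phi(\mathbf{x})=\big(a_{j,\mathbf{c}}(\mathbf{x})\,\lambda_j(\mathbf{x})\big)_{j\in[J],\,\mathbf{c}\in\mathbb{Z}^t},\qquad a_{j,\mathbf{c}}(\mathbf{x})=\mathbb{1}_{\{\mathbf{c}_j(\mathbf{x})=\mathbf{c}\}}\frac{b_j(\mathbf{x})}{\|\mathbf{b}(\mathbf{x})\|_2}. \tag{2}$$

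**Theorem 2 (Approximation on the whole space)** *Let Assumptions 1 and 2 hold, $r\in\mathbb{N}$, $m\ge2$ and $L=m^{1+(r+1)/\beta}$. The map (2), with $M=2C_0dm$ frequencies, is smooth. It and each of its partial derivatives have at most $2M$ non-zero coordinates at every point. With probability at least $1-Cm^{-2}$,*

$$\mathrm{err}_r(\phi,\mathbb{R}^d)\le C\sqrt{\frac{\log m}{m}},$$

*where $C$ depends only on $\alpha,\beta,K,r$. In particular, for fixed $d$, $\mathrm{err}_r(\phi,\mathbb{R}^d)=\mathcal{O}_{a.s.}\big(\sqrt{\log M/M}\big)$.*

The converse holds for the $\ell_1$ norm, so it also covers approximately sparse maps.

**Theorem 3 (Lower bound for all feature maps)** *Let Assumptions 1 and 3 hold, and let $\mathbb{B}$ be the Euclidean unit ball. There is $C=C(\alpha,K)$ with the following property. Let $h\in\{2,\ldots,d\}$, $\varepsilon\in(0,\frac18]$ and $\Gamma=(h\log(1/\varepsilon))^{Ch}$, and suppose that*

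$$\lfloor d/h\rfloor^{-(h-1)/2}\le\varepsilon\le1/\Gamma.$$

*Then every feature map with $\mathrm{err}_0(\phi,\mathbb{B})\le\varepsilon$ satisfies*

$$\sup_{\mathbf{x}\in\mathbb{B}}\|\phi(\mathbf{x})\|_1^2\ge\frac{d}{\Gamma\varepsilon^2}.$$

*Consequently $s_0(\varepsilon,\mathbb{B})\ge d/(2\Gamma\varepsilon^2)$.*

**Corollary 4 (Optimal number of active features)** *Let Assumptions 1-3 hold, fix $r\in\mathbb{N}$, and let $\mathbb{B}\subseteq S\subseteq\mathbb{R}^d$.*

*(a) For every $A>0$ there are $C,\varepsilon_0>0$, depending only on $\alpha,\beta,K,r,A$, such that for $d^{-A}\le\varepsilon\le\varepsilon_0$,*

$$\frac{d}{\varepsilon^2\log^C(1/\varepsilon)}\le s_r(\varepsilon,S)\le\frac{Cd\log(1/\varepsilon)}{\varepsilon^2}.$$

*(b) If $\varepsilon\to0$ and $\log d/\log\log(1/\varepsilon)\to\infty$, with $\alpha,\beta,K$ fixed, then $s_r(\varepsilon,S)=d\,\varepsilon^{-2+o(1)}$.*

**Remark 5**

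(i) ***Examples***: The following kernels satisfy Assumptions 1-3 with constants independent of $d$.

- *Gaussian and inverse multiquadric kernels.* Here $\boldsymbol{\omega}=\sigma\mathbf{g}$, where $\mathbf{g}$ is standard normal and $\sigma^2$ is constant or an independent Gamma variable. Assumptions 1 and 2 are immediate, and $\mathbb{E}[\omega_1^2\cdots\omega_h^2]=\mathbb{E}\sigma^{2h}\ge(\mathbb{E}\sigma^2)^h$.
- *Tensor powers.* Let $\kappa(\mathbf{z})=\prod_i\kappa_1(z_i)$, where $\kappa_1$ has an exponential Orlicz spectrum and decays polynomially. The decay holds, for instance, if the spectral density has bounded variation. Khintchine's and Minkowski's inequalities give $\|\mathbf{u}^\top\boldsymbol{\omega}\|_{L^p}\le\sqrt p\,\|\omega_1\|_{L^p}$ for $p\ge2$, which is Assumption 1 with a smaller exponent. Assumption 3 follows from independence. Since $\kappa_1''(0)<0$ and $|\kappa_1|<1$ away from $0$, we have $|\kappa_1(z)|\le(1+cz^2)^{-\beta/2}$ for some $c>0$. Hence $|\kappa(\mathbf{z})|\le(1+c\|\mathbf{z}\|_2^2)^{-\beta/2}$.

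(ii) ***Cost***: The gate needs $D$ projections and $10M$ values of $\chi$. So $\phi(\mathbf{x})$ takes $\mathcal{O}(Md)$ arithmetic operations, as for RFFs. Its ambient dimension is infinite, and this is unavoidable. Under Assumption 2, a map with $\mathrm{err}_0(\phi,\mathbb{R}^d)\le\frac18$ sends a sufficiently separated infinite set to a bounded $1$-separated set.

(iii) ***Scope***: Some relation between $d$ and $\varepsilon$ is needed in Theorem 3. For fixed $d$, a truncated Taylor series approximates the Gaussian kernel on $\mathbb{B}$ with $\mathrm{polylog}(1/\varepsilon)$ features. The theorem concerns approximations $\langle\phi(\mathbf{x}),\phi(\mathbf{y})\rangle$ with a single map, and does not address indefinite ones. We do not determine the exact power of $\log(1/\varepsilon)$.

## 4. Properties of Almost Isometric Maps

Let $\mathcal{U}$ be a set, and let $\gamma:\mathcal{U}^2\to\mathbb{R}$ satisfy $\gamma(u,u)=1$. Let $F_u:\mathbb{R}^n\to\ell_2$, $u\in\mathcal{U}$, be Borel maps with separable range. Suppose that $F_u(c\mathbf{x})=cF_u(\mathbf{x})$ for all $c\in\mathbb{R}$, and that for all $u,v,\mathbf{x},\mathbf{y}$,

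$$\left|\langle F_u(\mathbf{x}),F_v(\mathbf{y})\rangle-\gamma(u,v)\,\mathbf{x}^\top\mathbf{y}\right|\le\eta\|\mathbf{x}\|_2\|\mathbf{y}\|_2. \tag{3}$$

For $A\in\mathbb{R}^{n\times n}$ and $\mathbf{g}\sim\mathcal{N}(\mathbf{0},I_n)$ define

$$R_u(A)=\mathbb{E}\left[F_u(A\mathbf{g})\,\mathbf{g}^\top\right],\qquad G_u=R_u(I),\qquad\Delta_u(A)=G_uA-R_u(A).$$

Thus $G_u$ is the linear part of $F_u$, and $\Delta_u=0$ when $F_u$ is linear.

(i) Almost additivity: $\|F_u(\mathbf{x}+\mathbf{y})-F_u(\mathbf{x})-F_u(\mathbf{y})\|_2^2\le8\eta(\|\mathbf{x}\|_2^2+\|\mathbf{y}\|_2^2)$.

(ii) Independent sums: for independent symmetric square-integrable $\mathbf{X}_1,\ldots,\mathbf{X}_T$,

$$\mathbb{E}\Big\|F_u\Big(\sum_j\mathbf{X}_j\Big)-\sum_jF_u(\mathbf{X}_j)\Big\|_2^2\le8\eta\lceil\log_2T\rceil^2\sum_j\mathbb{E}\|\mathbf{X}_j\|_2^2.$$

(iii) Small nonlinear part: $\mathbb{E}\|F_u(A\mathbf{g})-R_u(A)\mathbf{g}\|_2^2\le8\eta\|A\|_F^2$.

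(iv) Matrix form of (3): for all $A,A'$ and all contractions $V,V'\in\mathbb{R}^{n\times n}$,

$$\left|\langle R_u(A)V,R_v(A')V'\rangle_F-\gamma(u,v)\langle AV,A'V'\rangle_F\right|\le9\eta\|A\|_F\|A'\|_F.$$

(v) Pairs of linear parts: for every $A$, with $w^2=n+\|A\|_F^2$,

$$\left|\langle G_uA,G_v\rangle_F-\gamma(u,v)\,\mathrm{tr}A\right|\le27\eta w^2+6\sqrt\eta\,w\,\|\Delta_u(A)\|_F.$$

(vi) Average defect: if $\frac1T\sum_{j\in[T]}A_jA_j^\top\preceq I$, then

$$\frac1T\sum_{j\in[T]}\|\Delta_u(A_j)\|_F^2\le8\eta n\lceil\log_2(T+1)\rceil^2.$$

These properties are proved in Section 5.6.

## 5. Proofs

The standard results that we invoke are collected in Section 5.7. Constants $C$ may change from line to line.

### 5.1 Proof of Lemma 1

Choose the $\mathbf{v}_i$ and the $\pi_l$ independently and uniformly. Since $\mathbb{E}|\mathbf{v}_1^\top\mathbf{z}|\le\|\mathbf{z}\|_2$, Theorem 7(a) and Markov's inequality show that (a) fails with probability at most $2/\sqrt{C_0}$.

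For a unit vector $\mathbf{z}$ we have $\mathbb{E}(\mathbf{v}_1^\top\mathbf{z})^4\le3$. The Paley-Zygmund inequality gives $\mathbb{P}(|\mathbf{v}_1^\top\mathbf{z}|\ge\frac12)\ge\frac3{16}$. By Theorem 7(b), outside an event of probability $C/\sqrt{C_0}$, every set

$$I_{\mathbf{z}}=\{i\in[D]:|\mathbf{v}_i^\top\mathbf{z}|\ge\|\mathbf{z}\|_2/2\}$$

has at least $D/8$ elements.

Fix $I\subseteq[D]$ with $|I|\ge D/8$ and $\mathcal{G}\subseteq[J]$ with $|\mathcal{G}|>J/m$. A uniform two-to-one map is a uniform permutation of $[J]$ followed by a fixed pairing. Hence $\pi_l(\mathcal{G})$ misses $I$ with probability at most $(7/8)^{|\mathcal{G}|}$. The probability that this happens for all $l$, for some pair $(I,\mathcal{G})$, is at most $2^{D+J}(7/8)^{10J}\le(3/4)^J$. Outside these events (b) holds. The three failure probabilities sum to at most $1/2$ when $C_0$ is large.

### 5.2 Proof of Theorem 2

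Here $C$ depends only on $\alpha,\beta,K,r$. By Hölder's inequality and Assumption 1, $\mathbb{E}|\boldsymbol{\omega}^{\boldsymbol{\nu}}|\le(K|\boldsymbol{\nu}|^{1/\alpha})^{|\boldsymbol{\nu}|}$. So the moments of any fixed order, and the corresponding derivatives of $\kappa$, are bounded independently of $d$. Put

$$W_j(\mathbf{x},\mathbf{y})=\sum_{\mathbf{c}}a_{j,\mathbf{c}}(\mathbf{x})a_{j,\mathbf{c}}(\mathbf{y}),\qquad W=\sum_jW_j,\qquad e_j(\mathbf{z})=\frac1m\sum_{i\in[m]}\cos(\boldsymbol{\omega}_{j,i}^\top\mathbf{z})-\kappa(\mathbf{z}).$$

With $\mathbf{z}=\mathbf{x}-\mathbf{y}$,

$$k_\phi(\mathbf{x},\mathbf{y})-k(\mathbf{x},\mathbf{y})=\underbrace{(W(\mathbf{x},\mathbf{y})-1)\,\kappa(\mathbf{z})}_{\text{bias}}+\underbrace{\sum_jW_j(\mathbf{x},\mathbf{y})\,e_j(\mathbf{z})}_{\text{fluctuation}}. \tag{4}$$

#### 5.2.1 The Gate

The factor $(j,l)$ of $b_j(\mathbf{x})$ differs from $1$ only if $\mathbf{v}_{\pi_l(j)}^\top\mathbf{x}/L$ is within $\frac14$ of an integer congruent to $o_{j,l}$ modulo $2t$. The offsets attached to one direction are distinct, so each direction affects at most one factor. Hence at least $J-D$ of the $b_j(\mathbf{x})$ equal $1$, and

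$$J/2\le\|\mathbf{b}(\mathbf{x})\|_2^2\le J\qquad\text{for all }\mathbf{x}. \tag{5}$$

Since $b_j$ vanishes near the discontinuities of $\mathbf{c}_j$, each $a_{j,\mathbf{c}}$ is smooth, and all its derivatives vanish at $\mathbf{x}$ unless $\mathbf{c}_j(\mathbf{x})=\mathbf{c}$. Only finitely many cells meet a bounded set. This proves the smoothness and sparsity claims.

The entries of the $\mathbf{v}_i$ are $\pm1$, so $|\partial^{\mathbf{p}}b_j|\le C(m/L)^{|\mathbf{p}|}$ for $|\mathbf{p}|\le r$. The function $\|\mathbf{b}\|_2^2/J$ takes values in $[\frac12,1]$ and obeys the same bounds. The product and chain rules give, for $|\mathbf{p}|+|\mathbf{q}|\le r$,

$$|\partial^{\mathbf{p},\mathbf{q}}W_j(\mathbf{x},\mathbf{y})|\le\frac CJ\left(\frac mL\right)^{|\mathbf{p}|+|\mathbf{q}|}\mathbb{1}_{\{\mathbf{c}_j(\mathbf{x})=\mathbf{c}_j(\mathbf{y})\}}. \tag{6}$$

Let $\partial_{\mathbf{z}}$ denote the derivative along $\mathbf{z}$. By Lemma 1(a),

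$$\|\partial_{\mathbf{z}}\mathbf{b}\|_1\le\frac CL\cdot2t\sum_{i\in[D]}|\mathbf{v}_i^\top\mathbf{z}|\le\frac{CmJ\|\mathbf{z}\|_2}{L}.$$

By (5), $\|\partial_{\mathbf{z}}(\mathbf{b}/\|\mathbf{b}\|_2)\|_1\le3\|\partial_{\mathbf{z}}\mathbf{b}\|_1/\|\mathbf{b}\|_2$ and $a_{j,\mathbf{c}}\le\sqrt{2/J}$. Therefore the derivative of $W(\mathbf{x},\cdot)$ along $\mathbf{z}$ is at most $Cm\|\mathbf{z}\|_2/L$ in absolute value. Also, $W$ is an inner product of non-negative unit vectors, and $W(\mathbf{x},\mathbf{x})=1$. Thus

$$0\le1-W(\mathbf{x},\mathbf{y})\le\min\left(1,\ Cm\|\mathbf{z}\|_2/L\right). \tag{7}$$

#### 5.2.2 Bounding the Bias

Let $\beta'=\beta/(r+1)$. We first show that

$$|\partial^{\boldsymbol{\nu}}\kappa(\mathbf{z})|\le C\|\mathbf{z}\|_2^{-\beta'}\qquad(|\boldsymbol{\nu}|\le r). \tag{8}$$

This is clear for $\|\mathbf{z}\|_2\le2r+1$. Otherwise put $\delta=\|\mathbf{z}\|_2^{-\beta'}\le1$. The forward difference quotient of order $\boldsymbol{\nu}$ and step $\delta$ is an average of $\partial^{\boldsymbol{\nu}}\kappa$ over points within $\ell_1$-distance $r\delta$ of $\mathbf{z}$. So it differs from $\partial^{\boldsymbol{\nu}}\kappa(\mathbf{z})$ by at most $C\delta$. By Assumption 2 its absolute value is at most $C\delta^{-r}\|\mathbf{z}\|_2^{-\beta}=C\delta$. This proves (8).

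By the Leibniz rule and (6)-(8), every derivative of the bias of order at most $r$ is bounded by

$$C\left(\frac{m\|\mathbf{z}\|_2}{L}\right)^{\beta'}\|\mathbf{z}\|_2^{-\beta'}+\frac{Cm}{L}\le\frac Cm.$$

#### 5.2.3 Bounding the Fluctuation

Let $\mathcal{J}=\{j:\mathbf{c}_j(\mathbf{x})=\mathbf{c}_j(\mathbf{y})\}$. By (6) and the Leibniz rule it suffices to bound

$$Z_{\boldsymbol{\nu}}(\mathbf{x},\mathbf{y})=\frac1J\sum_{j\in\mathcal{J}}|\partial^{\boldsymbol{\nu}}e_j(\mathbf{z})|,\qquad|\boldsymbol{\nu}|\le r.$$

Let $\Lambda_M$ be the empirical measure of all $M$ frequencies. We work on the event

$$\max_{|\boldsymbol{\nu}|\le r}\Lambda_M(\boldsymbol{\omega}^{2\boldsymbol{\nu}})\le C,\qquad\sup_{\|\mathbf{u}\|_2\le1}\Lambda_M|\boldsymbol{\omega}^\top\mathbf{u}|\le m^2. \tag{9}$$

There are at most $(d+1)^r\le M^r$ multi-indices. By Theorem 8(a) with $p=2r+4$, the first condition fails with probability at most $CM^{-2}$. By Theorem 7(a) and $M\ge d$, the supremum in (9) has expectation at most $C$. So the second condition fails with probability at most $Cm^{-2}$.

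- **Distant pairs**: Let $\|\mathbf{z}\|_2\ge\rho:=4tL$. If $j\in\mathcal{J}$, then $|\mathbf{v}_{\pi_l(j)}^\top\mathbf{z}|<2tL\le\|\mathbf{z}\|_2/2$ for every $l$. By Lemma 1(b), $|\mathcal{J}|\le J/m$, so at most $M/m$ frequencies contribute. The Cauchy-Schwarz inequality gives

$$Z_{\boldsymbol{\nu}}\le\sqrt{\Lambda_M(\boldsymbol{\omega}^{2\boldsymbol{\nu}})/m}+C/m\le C/\sqrt m.$$

- **Close pairs**: Let $\|\mathbf{z}\|_2\le\rho$ and $f_{\mathbf{z}}(\boldsymbol{\omega})=\boldsymbol{\omega}^{\boldsymbol{\nu}}\cos^{(|\boldsymbol{\nu}|)}(\boldsymbol{\omega}^\top\mathbf{z})$. Then

$$Z_{\boldsymbol{\nu}}\le\max_{\varsigma\in\{\pm1\}^J}\frac1M\sum_{j,i}\varsigma_j\left(f_{\mathbf{z}}(\boldsymbol{\omega}_{j,i})-\Lambda f_{\mathbf{z}}\right). \tag{10}$$

  Put $\tau=\sqrt{m/\log m}$. Replacing $f_{\mathbf{z}}$ by $f_{\mathbf{z}}\mathbb{1}_{\{|\boldsymbol{\omega}^{\boldsymbol{\nu}}|\le\tau\}}$ changes the right side of (10) by at most $(\Lambda_M+\Lambda)(\boldsymbol{\omega}^{2\boldsymbol{\nu}})/\tau\le C/\tau$. Next move $\mathbf{z}$ to the nearest point of an $m^{-3}$-net of the ball of radius $\rho$. By (9), this costs at most $\tau m^{-3}(m^2+K)\le C/\sqrt m$.

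  The net can be chosen with at most $(1+2\rho m^3)^d$ points. Hence the number of triples $(\boldsymbol{\nu},\varsigma,\text{net point})$ is at most $m^{C_1J}$, with $C_1=C_1(\beta,r)$. For each triple the summands are independent, centered, bounded by $2\tau$, and of variance at most $C$. Apply Theorem 8(b) with $x=(C_1+2)J\log m$. With probability at least $1-m^{-2}$, all these averages are at most

$$C\left(\sqrt{x/M}+\tau x/M\right)\le C\sqrt{\log m/m}.$$

Inserting the bounds into (4) proves the finite-sample claim. The almost sure claim follows from the Borel-Cantelli lemma.

### 5.3 A Lower Bound for Tensor Kernels

**Proposition 6** *Let $h\ge2$ and $n^{-(h-1)/2}\le\eta\le2^{-h-10}$. Suppose that $\Phi:(\mathbb{S}^{n-1})^h\to\ell_2$ satisfies*

$$\Big|\langle\Phi(\xi),\Phi(\xi')\rangle-\prod_{l\in[h]}\boldsymbol{\xi}_l^\top\boldsymbol{\xi}_l'\Big|\le\eta\qquad\text{for all }\xi,\xi'. \tag{11}$$

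*Then, with an absolute constant $c>0$,*

$$\sup_\xi\|\Phi(\xi)\|_1^2\ge\frac{c\,2^{-6h}\,n}{\eta^2\log^2(1/\eta)}.$$

**Proof** Denote the supremum by $s$, and assume that it is finite. Round $\boldsymbol{\xi}_1$ measurably to a finite $\eta/2$-net, and then take the odd part of the map in $\boldsymbol{\xi}_1$. This preserves the $\ell_1$ bound and at most doubles the error. We rename $2\eta$ as $\eta$. With $\vartheta=2^{-h-2}$ we now have $\eta\le\vartheta/128$.

Let $\mathcal{U}=(\{\pm n^{-1/2}\}^n)^{h-1}$, and define

$$F_u(\mathbf{x})=\|\mathbf{x}\|_2\,\Phi(\mathbf{x}/\|\mathbf{x}\|_2,u),\qquad F_u(\mathbf{0})=0,\qquad\gamma(u,v)=\prod_l\mathbf{u}_l^\top\mathbf{v}_l.$$

These maps satisfy the hypotheses of Section 4.

**Step 1: few coordinates carry part of the energy.** Let $\mathbf{g}\sim\mathcal{N}(\mathbf{0},I_n)$, let $u$ be uniform on $\mathcal{U}$ and independent of $\mathbf{g}$, and put $Y=F_u(\mathbf{g})/\sqrt n$. Define $Y'$ in the same way from a $\frac12$-correlated copy $(\mathbf{g}',u')$, as in Theorem 9. By (3),

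$$\mathbb{E}\langle Y,Y'\rangle\ge2^{-h}-\eta\ge2\vartheta,\qquad\mathbb{E}\|Y\|_2^2\le2.$$

Moreover $\mathbb{E}\|Y\|_1\le\sqrt s$. Let $\mathcal{P}$ be the set of coordinates $i$ with $\mathbb{E}|Y_i|>\vartheta^3/(4\sqrt s)$, and let $P$ be the projection onto them. Then

$$\mathrm{rank}\,P\le4s/\vartheta^3. \tag{12}$$

Theorem 9 and Hölder's inequality give $\mathbb{E}[Y_iY_i']\le\|Y_i\|_{L^{3/2}}^2\le(\mathbb{E}|Y_i|)^{2/3}(\mathbb{E}Y_i^2)^{2/3}$. A second use of Hölder's inequality yields

$$\sum_{i\notin\mathcal{P}}\mathbb{E}[Y_iY_i']\le\Big(\sum_{i\notin\mathcal{P}}(\mathbb{E}|Y_i|)^2\Big)^{1/3}2^{2/3}\le\left(\frac{\vartheta^3}{4}\right)^{1/3}2^{2/3}=\vartheta.$$

Since $\mathbb{E}[Y_iY_i']\le\mathbb{E}Y_i^2$, it follows that $\mathbb{E}\|PF_u(\mathbf{g})\|_2^2\ge\vartheta n$. In each coordinate, the linear and nonlinear parts of $F_u(\mathbf{g})$ are orthogonal in $L^2$. So Section 4(iii) gives $\mathbb{E}\|PG_u\|_F^2\ge(\vartheta-8\eta)n$.

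Let $Q_u$ be the spectral projection of $G_u^\top G_u$ for the interval $[0,4]$. Section 4(iv) with $A=A'=I$ and $V=V'=I-Q_u$ gives

$$\|G_u(I-Q_u)\|_F^2\le\mathrm{rank}(I-Q_u)+9\eta n\le\tfrac14\|G_u(I-Q_u)\|_F^2+9\eta n.$$

Hence $\|G_u(I-Q_u)\|_F^2\le12\eta n$, and

$$\mathbb{E}\|PG_uQ_u\|_F^2\ge(\vartheta-20\eta)n\ge\vartheta n/2. \tag{13}$$

**Step 2: accuracy spreads the energy out.** Draw $T=\lceil\eta^{-2}\rceil$ independent uniform points $u_1,\ldots,u_T\in\mathcal{U}$. Abbreviate $G_i=G_{u_i}$, $Q_i=Q_{u_i}$ and $\gamma_{ij}=\gamma(u_i,u_j)$. Define

$$\Sigma=\frac1T\sum_jG_jQ_jG_j^\top,\qquad A_{ij}=\tfrac12\,Q_iG_i^\top\Sigma^{-1/2}G_jQ_j.$$

The operator $\Sigma$ has finite rank, and its inverse is taken on its range. For each $i$,

$$\frac1T\sum_jA_{ij}A_{ij}^\top=\tfrac14Q_iG_i^\top\Sigma^{-1/2}\Sigma\,\Sigma^{-1/2}G_iQ_i\preceq\tfrac14Q_iG_i^\top G_iQ_i\preceq I.$$

Thus Section 4(vi) applies to $(A_{ij})_j$, and $\frac1T\sum_j\|A_{ij}\|_F^2\le n$. On the other hand,

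$$\frac1{T^2}\sum_{i,j}\langle G_iA_{ij},G_j\rangle_F=\frac1{2T^2}\sum_{i,j}\mathrm{tr}\left(G_iQ_iG_i^\top\Sigma^{-1/2}G_jQ_jG_j^\top\right)=\tfrac12\,\mathrm{tr}\,\Sigma^{3/2}.$$

Average Section 4(v) over all pairs $(i,j)$. Using $|\mathrm{tr}A|\le\sqrt n\|A\|_F$, the Cauchy-Schwarz inequality and Section 4(vi), we get

$$\tfrac12\,\mathrm{tr}\,\Sigma^{3/2}\le n\Big(\frac1{T^2}\sum_{i,j}\gamma_{ij}^2\Big)^{1/2}+54\eta n+24\eta n\lceil\log_2(T+1)\rceil.$$

The expectation of $T^{-2}\sum_{i,j}\gamma_{ij}^2$ is at most $T^{-1}+n^{-(h-1)}\le2\eta^2$. Therefore

$$\mathbb{E}\,\mathrm{tr}\,\Sigma^{3/2}\le Cn\eta\log(1/\eta). \tag{14}$$

**Step 3: comparison.** Hölder's inequality for Schatten norms gives $\mathrm{tr}(P\Sigma)\le(\mathrm{rank}\,P)^{1/3}(\mathrm{tr}\,\Sigma^{3/2})^{2/3}$. The expectation of $\mathrm{tr}(P\Sigma)$ is the left side of (13). By Jensen's inequality and (12)-(14),

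$$\left(\frac{\vartheta n}{2}\right)^3\le\frac{4s}{\vartheta^3}\big(Cn\eta\log(1/\eta)\big)^2.$$

Rearranging proves the proposition. ∎

### 5.4 Proof of Theorem 3

We obtain a map satisfying (11) by differentiating $\phi$ numerically. Put

$$n=\lfloor d/h\rfloor,\qquad N=\lceil\log(1/\varepsilon)\rceil,\qquad\frac1\delta=K\big(2h(2N+1)\big)^{1/\alpha},\qquad\Theta=\frac{2NK}{\delta}.$$

- **Central differences**: Interpolate a function $f$ by a polynomial at the nodes $j\delta$, $|j|\le N$. The derivative of the interpolant at $0$ is $\sum_{0<|j|\le N}c_jf(j\delta)$, where

$$c_j=\frac{(-1)^{j+1}(N!)^2}{j\delta\,(N-j)!\,(N+j)!},\qquad c_{-j}=-c_j,\qquad\sum_j|c_j|\le\frac{2N}{\delta}.$$

  By the interpolation remainder formula, it differs from $f'(0)$ by at most $\|f^{(2N+1)}\|_\infty\,\delta^{2N}(N!)^2/(2N+1)!$. Also $(N!)^2/(2N+1)!\le4^{-N}$. Taking $f=\sin(\tau\,\cdot)$ and using $c_{-j}=-c_j$, we obtain a real function $\psi$ with

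$$\sum_jc_je^{i\tau j\delta}=i\psi(\tau),\qquad|\psi(\tau)-\tau|\le|\tau|^{2N+1}(\delta/2)^{2N}. \tag{15}$$

- **The differentiated map**: Split the first $hn$ coordinates into $h$ blocks of length $n$. With $\mu=\mathbb{E}[\omega_1^2\cdots\omega_h^2]\ge K^{-2h}$, define

$$\Phi(\xi)=\mu^{-1/2}\sum_{j_1,\ldots,j_h}c_{j_1}\cdots c_{j_h}\,\phi(j_1\delta\boldsymbol{\xi}_1,\ldots,j_h\delta\boldsymbol{\xi}_h,\mathbf{0}).$$

  All arguments have norm at most $\sqrt hN\delta\le1$, and $\|\Phi(\xi)\|_1\le\Theta^h\sup_{\mathbb{B}}\|\phi\|_1$.

- **Its kernel**: Let $\tau_l$ and $\tau_l'$ be the inner products of the $l$-th block of $\boldsymbol{\omega}$ with $\boldsymbol{\xi}_l$ and $\boldsymbol{\xi}_l'$. Replacing $k_\phi$ by $k$ and using (15),

$$\Big|\mu\langle\Phi(\xi),\Phi(\xi')\rangle-\mathbb{E}\prod_l\psi(\tau_l)\psi(\tau_l')\Big|\le\varepsilon(2N/\delta)^{2h}.$$

  By Assumption 1, $\|\tau_l\|_{L^{2h(2N+1)}}\le1/\delta$. So (15) gives $\|\psi(\tau_l)-\tau_l\|_{L^{2h}}\le4^{-N}/\delta$ and $\|\psi(\tau_l)\|_{L^{2h}}\le2/\delta$, and likewise for $\tau_l'$. Replace the $2h$ factors one at a time and apply Hölder's inequality:

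$$\Big|\mathbb{E}\prod_l\psi(\tau_l)\psi(\tau_l')-\mathbb{E}\prod_l\tau_l\tau_l'\Big|\le h\,4^{-N}(2/\delta)^{2h}\le\varepsilon(2N/\delta)^{2h}.$$

  Expand $\mathbb{E}\prod_l\tau_l\tau_l'$ in coordinates. Sign invariance removes every term in which some block contributes two different coordinates. By permutation invariance, each remaining moment equals $\mu$. Hence $\mathbb{E}\prod_l\tau_l\tau_l'=\mu\prod_l\boldsymbol{\xi}_l^\top\boldsymbol{\xi}_l'$, and (11) holds with $\eta=2\varepsilon\Theta^{2h}$.

We have $1\le\Theta\le(h\log(1/\varepsilon))^{C'}$ with $C'=C'(\alpha,K)$. If the constant in $\Gamma$ is large enough, the hypothesis on $\varepsilon$ therefore gives $n^{-(h-1)/2}\le\eta\le2^{-h-10}$. Proposition 6 and $n\ge d/(2h)$ yield

$$\sup_{\mathbb{B}}\|\phi\|_1^2\ge\frac{c\,2^{-6h}\,n}{4\,\Theta^{6h}\,\varepsilon^2\log^2(1/\varepsilon)}\ge\frac{d}{\Gamma\varepsilon^2}.$$

Finally, if $\phi(\mathbf{x})$ has at most $s$ non-zero coordinates, then $\|\phi(\mathbf{x})\|_1^2\le s\|\phi(\mathbf{x})\|_2^2\le2s$.

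### 5.5 Proof of Corollary 4

For the upper bounds take $m=\lceil C\varepsilon^{-2}\log(1/\varepsilon)\rceil$ in Theorem 2.

For the lower bounds use $s_r(\varepsilon,S)\ge s_0(\varepsilon,\mathbb{B})$, and put $h=1+\lceil4\log(1/\varepsilon)/\log d\rceil$. If $d\ge4h^2$, then $\lfloor d/h\rfloor\ge\sqrt d$, and so $\lfloor d/h\rfloor^{-(h-1)/2}\le\varepsilon$.

In (a), $h\le4A+2$ and $d\ge\varepsilon^{-1/A}$. Hence, for small $\varepsilon$, we have $d\ge4h^2$ and $2\Gamma\le\log^C(1/\varepsilon)\le1/\varepsilon$. In (b), $h=o(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Hence $d\ge4h^2$ eventually, and $\Gamma=\varepsilon^{-o(1)}$. Theorem 3 applies in both cases.

### 5.6 Proof of the Properties in Section 4

We drop the index $u$ when only one map is involved.

- **Property (i)**: Expand the square using (3). The main terms cancel, and the errors sum to at most $\eta(\|\mathbf{x}+\mathbf{y}\|_2+\|\mathbf{x}\|_2+\|\mathbf{y}\|_2)^2\le8\eta(\|\mathbf{x}\|_2^2+\|\mathbf{y}\|_2^2)$.

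- **Property (ii)**: Pad the sequence with zeros and add it along a binary tree of depth $\lceil\log_2T\rceil$. The difference in (ii) is the sum, over the internal nodes, of $F(\mathbf{X}+\mathbf{X}')-F(\mathbf{X})-F(\mathbf{X}')$, where $\mathbf{X},\mathbf{X}'$ are the sums at the two children. On one level these terms are independent. They are centered because $F$ is odd. By (i), their sum has second moment at most $8\eta\sum_j\mathbb{E}\|\mathbf{X}_j\|_2^2$. Add the levels using the triangle inequality in $L^2$.

- **Property (iii)**: Let $H(\mathbf{g})=F(A\mathbf{g})-R(A)\mathbf{g}$ and $\sigma^2=\mathbb{E}\|H(\mathbf{g})\|_2^2$. The map $H$ is odd and orthogonal to linear functions, so its Hermite expansion starts at degree three. Let $\mathbf{g}'$ be an independent copy of $\mathbf{g}$, and $\mathbf{g}''=(\mathbf{g}+\mathbf{g}')/\sqrt2$. Mehler's formula gives $\mathbb{E}\langle H(\mathbf{g}''),H(\mathbf{g})\rangle\le2^{-3/2}\sigma^2$, and the same holds with $\mathbf{g}'$. Hence

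$$\mathbb{E}\|\sqrt2H(\mathbf{g}'')-H(\mathbf{g})-H(\mathbf{g}')\|_2^2\ge4\sigma^2-4\sqrt2\cdot2^{-3/2}\sigma^2=2\sigma^2.$$

  By homogeneity, the vector on the left equals $F(A\mathbf{g}+A\mathbf{g}')-F(A\mathbf{g})-F(A\mathbf{g}')$. By (i) its second moment is at most $16\eta\|A\|_F^2$.

- **Property (iv)**: By (3), $\mathbb{E}\langle F_u(A\mathbf{g}),F_v(A'\mathbf{g})\rangle$ is within $\eta\|A\|_F\|A'\|_F$ of $\gamma(u,v)\langle A,A'\rangle_F$. It also equals $\langle R_u(A),R_v(A')\rangle_F$ plus the $L^2$ inner product of the two nonlinear parts. By (iii), the latter is at most $8\eta\|A\|_F\|A'\|_F$ in absolute value. This settles the case $V=V'=I$. For orthogonal $V$, rotation invariance gives $R_u(AV)=R_u(A)V$, so the claim holds for orthogonal $V,V'$. The expression inside the absolute value is bilinear in $(V,V')$, and every contraction is a convex combination of orthogonal matrices. The general case follows.

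- **Property (v)**: Let $B=(I+A^\top A)^{1/2}$. Then $\|B\|_F=w$, and both $B^{-1}$ and $AB^{-1}$ are contractions. Put $E=G_v-R_v(B)B^{-1}$ and $\Delta=\Delta_u(A)$. Since $B$ is symmetric,

$$\langle G_uA,G_v\rangle_F=\langle R_u(A),G_v\rangle_F+\langle\Delta B^{-1},R_v(B)\rangle_F+\langle\Delta,E\rangle_F.$$

  By (iv), the first term is within $9\eta w^2$ of $\gamma(u,v)\,\mathrm{tr}A$.

  For the second term, write $\Delta B^{-1}=R_u(I)(AB^{-1})-R_u(A)B^{-1}$ and apply (iv) to each part. Both main terms equal $\gamma(u,v)\langle AB^{-1},B\rangle_F$, so they cancel. What remains is at most $18\eta w^2$ in absolute value.

  For the third term, expand $\|E\|_F^2$ by (iv). The main term is $\|I-BB^{-1}\|_F^2=0$, so $\|E\|_F^2\le9\eta(\sqrt n+w)^2\le36\eta w^2$. The Cauchy-Schwarz inequality completes the proof.

- **Property (vi)**: Let $\mathbf{g}_0,\ldots,\mathbf{g}_T$ be independent standard normal vectors. Put $\mathbf{X}_j=A_j\mathbf{g}_j/\sqrt T$ for $j\in[T]$, and $\mathbf{X}_0=(I-\frac1T\sum_jA_jA_j^\top)^{1/2}\mathbf{g}_0$. Then $\mathbf{X}=\sum_{j=0}^T\mathbf{X}_j$ is standard normal, and $\mathbb{E}[\mathbf{g}_j\mid\mathbf{X}]=A_j^\top\mathbf{X}/\sqrt T$ for $j\in[T]$. With $Z=F(\mathbf{X})-\sum_{j=0}^TF(\mathbf{X}_j)$, it follows that

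$$\mathbb{E}[Z\mathbf{g}_j^\top]=\frac{GA_j-R(A_j)}{\sqrt T}=\frac{\Delta(A_j)}{\sqrt T}\qquad(j\in[T]).$$

  The coordinates of the $\mathbf{g}_j$ are orthonormal in $L^2$. Bessel's inequality gives $\frac1T\sum_j\|\Delta(A_j)\|_F^2\le\mathbb{E}\|Z\|_2^2$, and (ii) bounds the right side.

### 5.7 External Statements

**Theorem 7 (Empirical processes)** *Let $\mathbb{P}_M$ be the empirical measure of $M$ independent copies of $\mathbf{X}\sim\mathbb{P}$ in $\mathbb{R}^d$.*

*(a) (Symmetrization and contraction; Ledoux and Talagrand, 1991, Chapters 4 and 6.)*

$$\mathbb{E}\sup_{\|\mathbf{u}\|_2\le1}(\mathbb{P}_M-\mathbb{P})|\mathbf{u}^\top\mathbf{X}|\le2\sqrt{\mathbb{E}\|\mathbf{X}\|_2^2/M}.$$

*(b) (VC inequality; Devroye and Lugosi, 2001, Chapters 3 and 4.) If $\mathcal{H}$ is the class of unions of two half-spaces, then $\mathbb{E}\sup_{H\in\mathcal{H}}|\mathbb{P}_M(H)-\mathbb{P}(H)|\le C\sqrt{d/M}$ with an absolute constant $C$.*

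**Theorem 8 (Marcinkiewicz-Zygmund and Bernstein inequalities; Boucheron et al., 2013, Chapters 15 and 2)** *Let $\bar Y$ be the average of $M$ independent centered random variables $Y_i$.*

*(a) For $p\ge2$, $\mathbb{E}|\bar Y|^p\le C_pM^{-p/2}\max_i\mathbb{E}|Y_i|^p$.*

*(b) If $|Y_i|\le c$ and $\mathbb{E}Y_i^2\le\sigma^2$, then $\mathbb{P}\big(\bar Y>\sqrt{2\sigma^2x/M}+cx/M\big)\le e^{-x}$ for all $x>0$.*

**Theorem 9 (Hypercontractivity; O'Donnell, 2014, Chapters 9-11)** *Let $(X_i,X_i')$ be finitely many independent pairs. Suppose that each pair has correlation $\frac12$ and consists either of two jointly normal standard variables or of two uniform signs. Then $\mathbb{E}[f(X)f(X')]\le\|f(X)\|_{L^{3/2}}^2$ for every square-integrable $f$.*
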